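# Understanding the Complexity Gains of a Curriculum through a Single Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) task that is hard to learn from scratch can often be reached through a sequence of nearby tasks. Li, Zhai, Ma and Levine (2023) quantify this for entropy-regularized softmax stochastic policy gradient. Their main theorem says that, on $S$ states, the algorithm ROLLIN follows a curriculum of $K$ tasks in $O(KS)$ iterations with $\widetilde O(S^3)$ samples per iteration. Their argument combines a two-phase convergence theorem with a bound on a density mismatch ratio. We give a short, self-contained proof that needs neither. Near the optimum, a stochastic gradient step contracts the span of the logit error, and a change of task moves this error only slightly. The same proof shows that a constant number of iterations suffices for each task after the first.

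## 1. Introduction

Policy gradient (PG) methods are easy to run, but their guarantees depend heavily on where they start. A curriculum supplies good starting points: the learner solves an easy task, changes the reward a little, and continues from its current policy. Li et al. (2023) analyze this strategy for their algorithm ROLLIN and obtain bounds that are polynomial in the number of states.

Their analysis is much longer than the intuition behind it. It imports the convergence theory of Ding et al. (2021), which treats PG as nonconvex stochastic optimization. It then controls the constants of that theory by comparing the state visitation distributions of successive tasks. This suggests a question:

> *Can the benefit of a curriculum be read directly from the policy gradient update?*

We show that it can, if progress is measured by the log-ratio $\ell=\log(\pi/\pi^\star)$ between the current and the optimal policy. With entropy coefficient $\alpha$, the soft advantage equals $-\alpha\ell$ up to a quadratic error. To first order, a gradient step therefore multiplies each entry of $\ell$ by a number in $[0,1)$ and renormalizes. The curriculum theorem follows by alternating this contraction with the triangle inequality.

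Our contribution is a proof of the main theorem of Li et al. (their Theorem 4.3) along these lines, for the same algorithm and the same gradient estimator. It consists of two short lemmas and an induction. Its only outside inputs are the soft Bellman equation and the inequalities of Hoeffding, Bernstein and Pinsker. At accuracy of order $1/S$, it improves the iteration bound from $O(KS)$ to $O(K+S)$ and the batch size from $\widetilde O(S^3)$ to $\widetilde O(S^2)$.

## 2. Related Work

**Convergence of policy gradient methods.** Mei et al. (2020) prove linear convergence of entropy-regularized softmax PG with exact gradients, using smoothness and a non-uniform Łojasiewicz inequality. Ding et al. (2021) extend this approach to stochastic gradients. Inequalities of this type also underlie the recent global guarantees of Labbi et al. (2026), for stochastic PG with a projection step, and of Chen et al. (2026), beyond the tabular case. Liu et al. (2024) avoid smoothness by bounding the value improvement state by state, with exact gradients. A curriculum requires only a local result, and our proof never shows that the value improves.

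**Analyses in logit space.** Our closest precedents measure error in the logits. For bandits with exact gradients, Mei et al. (2020) show that the centered logit error contracts in Euclidean norm. Cen et al. (2022) control log-policies in the supremum norm for *natural* PG. Both they and Liu et al. (2024) prove local quadratic convergence of soft policy iteration, which reflects the second-order effect we use. We combine these ideas for sampled, unpreconditioned PG. The formula for the value gap as a sum of KL divergences, rederived below, appears in Mei et al. (2020). Ding et al. (2021) also pass from a small value gap to closeness of policies, as we do at initialization. The span seminorm is classical in dynamic programming (Puterman, 1994).

**Curriculum learning in reinforcement learning.** The setting, the algorithm and the theorem are due to Li et al. (2023), who also use the Lipschitz dependence of $Q^\star$ on the context. We know of no other proof of their theorem. Klink et al. (2022) study curricula for approximate value iteration, and Xu et al. (2024) relate curricula to exploration with diverse tasks. Following a moving solution by local corrections is the standard pattern of continuation methods (Allgower and Georg, 1990).

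## 3. Preliminaries

We consider MDPs that share $S$ states, $A$ actions, a transition kernel $P$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. A context $\omega$ selects the reward $r_\omega(s,a)\in[0,1]$. We omit $\omega$ when it is fixed. Policies are parameterized by $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. For $\alpha>0$, the soft value, $Q$-function and advantage are

$$V^\pi(s)=\mathbb E^\pi\Big[\sum_{h\ge0}\gamma^h\big(r(s_h,a_h)-\alpha\log\pi(a_h|s_h)\big)\,\Big|\,s_0=s\Big],$$

$$Q^\pi=r+\gamma PV^\pi,\qquad A^\pi(s,a)=Q^\pi(s,a)-\alpha\log\pi(a|s)-V^\pi(s),$$

where $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. In particular, $\sum_a\pi(a|s)A^\pi(s,a)=0$. The visitation distribution $d^\pi_\mu(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(s_h=s\mid s_0\sim\mu)$ satisfies $d^\pi_\mu\ge(1-\gamma)\mu$.

Let $V^\star$ be the fixed point of the soft Bellman operator $V\mapsto\alpha\log\sum_a e^{(r+\gamma PV)(\cdot,a)/\alpha}$, a $\gamma$-contraction in the supremum norm. The equations

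$$Q^\star=r+\gamma PV^\star,\qquad \alpha\log\pi^\star(a|s)=Q^\star(s,a)-V^\star(s)\tag{1}$$

define the optimal policy: $V^\pi\le V^\star=V^{\pi^\star}$ at every state (Nachum et al., 2017; this also follows from (7) below). Since $Q^\star\ge0$ and $V^\star\le(1+\alpha\log A)/(1-\gamma)$, every context satisfies

$$\pi^\star(a|s)\ge e\cdot p,\qquad\text{where } p:=\exp\Big(-1-\frac{1+\alpha\log A}{\alpha(1-\gamma)}\Big).\tag{2}$$

As in Li et al. (2023), orders of growth refer to large $S$, with $A,\alpha,\gamma$ and the parameters $L_r,\beta$ below held fixed. They write sufficient budgets with $\Omega$, and we write them with $O$. The notation $\widetilde O$ hides logarithms of $S$, $K$ and the inverse failure probability.

### 3.1 Assumptions

Let $\omega_0,\dots,\omega_K$ be the curriculum, with $K\ge1$, and let $\rho_{\min}=\min_s\rho(s)$.

**Assumption 3.1 (Lipschitz reward).** For all contexts, $\|r_\omega-r_{\omega'}\|_\infty\le L_r\|\omega-\omega'\|_2$.

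**Assumption 3.2 (Close contexts and near-optimal initialization).** We have $\Delta:=\max_k\|\omega_k-\omega_{k-1}\|_2=O(S^{-2})$, and the initial parameter satisfies

$$\mathbb E_{s\sim\rho}\big[V^\star_{\omega_0}(s)-V^{\pi_{\theta_{\rm init}}}_{\omega_0}(s)\big]\le(\alpha\rho_{\min}/4)^2.$$

Li et al. require this gap to be below the smaller threshold

$$\varepsilon_0=\min\Big\{\Big(\frac{\alpha\rho_{\min}}{6\ln2}\Big)^2\zeta^4e^{-4/(\alpha(1-\gamma))},\,1\Big\},$$

where $\zeta\in(0,1)$ is a constant. They also bound $\|\rho-d_\rho^{\pi^\star_{\omega_0}}\|_1$, which we do not need.

**Assumption 3.3 (Coverage).** $\rho_{\min}=\Omega(1/S)$.

Li et al. take $\rho$ to be uniform (their Lemma A.1), so all three assumptions hold in their setting. We use the third only to express our bounds as powers of $S$. The explicit budgets in Appendix A.3 apply to every $\rho$ of full support.

### 3.2 Stochastic PG and Its Prior Analysis

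ROLLIN uses the unbiased random-horizon estimator of Ding et al. (2021). Given $\pi=\pi_\theta$ and an initial distribution $\mu$, draw $s_0\sim d_\mu^\pi$ and $a_0\sim\pi(\cdot|s_0)$. Follow $\pi$ for $H$ more steps, where $H$ is independent and $\mathbb P(H\ge h)=\gamma^{h/2}$. One sample is

$$X(s,a)=\mathbf 1\{s_0=s\}\big(\mathbf 1\{a_0=a\}-\pi(a|s)\big)Z,\qquad Z=\sum_{h=0}^H\gamma^{h/2}\big(r(s_h,a_h)-\alpha\log\pi(a_h|s_h)\big).$$

An iteration with batch size $B$ and step size $\eta$ takes the average $\bar X$ of $B$ independent samples and sets

$$\theta^+=\theta+\frac{\eta}{1-\gamma}\bar X.\tag{3}$$

Since $\mathbb E[Z\mid s_0,a_0]=A^\pi(s_0,a_0)+V^\pi(s_0)$ and the advantage has mean zero,

$$\mathbb E X(s,a)=d^\pi_\mu(s)\,\pi(a|s)\,A^\pi(s,a).\tag{4}$$

Li et al. analyze (3) through the second phase of the theorem of Ding et al. This gives a batch size of order $S^4$ times the mismatch ratio $\|d_\mu^{\pi^\star}/\mu\|_\infty$. They reach $S^3$ by bounding that ratio by $\widetilde O(\Delta S)$, which drops an additive $1/\beta$ from their estimate. As the ratio is always at least $1$, that calculation supports only $S^4$. Our proof establishes the stated $S^3$ without using the ratio.

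## 4. Theoretical Analysis

We recall the algorithm, state the results for one context and for the whole curriculum, and outline the proofs. Complete proofs are in Appendix A.

### 4.1 ROLLIN

> **Algorithm 1: ROLLIN (Li et al., 2023)**
>
> **Input:** $\rho$, $\{\omega_k\}_{k=0}^K$, $\beta\in(0,1)$, $\theta^{(-1)}=\theta_{\rm init}$, iteration counts $T_k$, batch size $B$, step sizes.
>
> For $k=0,\dots,K$:
> 1. Let $\mu_k=\rho$ if $k=0$, and $\mu_k=\beta\, d_{\mu_{k-1}}^{\pi^\star_{\omega_{k-1}}}+(1-\beta)\rho$ otherwise.
> 2. From $\theta^{(k-1)}$, run $T_k$ iterations of (3) with reward $r_{\omega_k}$ and initial distribution $\mu_k$. Call the last iterate $\theta^{(k)}$.
>
> **Output:** $\theta^{(K)}$.

Each stage starts from the parameter actually computed in the previous stage. The only property of $\mu_k$ that we use is

$$\mu_k(s)\ge m:=(1-\beta)\rho_{\min}\quad\text{for all }s.$$

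The results therefore also hold when step 1 rolls in with the learned policy.

### 4.2 Main Results

For a vector $u$ indexed by actions, let $\operatorname{sp}(u)=\max_au(a)-\min_au(a)$. This is a seminorm that ignores additive constants, and $\operatorname{sp}(u)\le2\|u\|_\infty$. We track the *logit error*

$$\mathcal E_\omega(\theta)=\max_s\ \operatorname{sp}\big(\theta(s,\cdot)-Q^\star_\omega(s,\cdot)/\alpha\big).$$

Besides $p$, the bounds involve two constants that do not depend on $S$:

$$G=\frac{1+\alpha\log(1/p)}{1-\sqrt\gamma},\qquad c=(1-\gamma)\Big(\frac{\alpha p}{16G}\Big)^2.$$

**Theorem 4.1 (Complexity of Learning One Context).** *Fix a context $\omega$ and an initial distribution $\mu\ge m$. Suppose that $0<R'\le R\le p(1-\gamma)$ and $\mathcal E_\omega(\theta)\le R$. Starting from $\theta$, run*

$$T\ge\frac{2\log(R/R')}{\eta\alpha pm}$$

*iterations of (3), with batch size $B$ and any step sizes in $[\eta,(1-\gamma)/\alpha]$, where $\eta>0$. With probability at least $1-2SAT\exp(-cmBR'^2)$, the last iterate $\theta'$ satisfies*

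$$\mathcal E_\omega(\theta')\le R'\qquad\text{and}\qquad\|V_\omega^\star-V_\omega^{\pi_{\theta'}}\|_\infty\le\frac{\alpha R'^2}{8(1-\gamma)}.$$

The hypothesis and the first conclusion bound the same quantity, so the theorem can be chained along a curriculum of any length.

**Theorem 4.2 (Main Result: Total Complexity of ROLLIN).** *Let Assumptions 3.1–3.3 hold, with $S$ larger than a constant independent of $K,\varepsilon,\delta$. Let $\delta\in(0,1)$ and $\varepsilon=\Omega(S^{-2})$. With step size $(1-\gamma)/\alpha$, there are budgets*

$$T_0=O\Big(S\log\Big(2+\frac1{S\varepsilon}\Big)\Big),\qquad T_1=\dots=T_K=O(1),\qquad B=O\Big(S\Big(S+\frac1\varepsilon\Big)\log\frac{KS}{\delta}\Big)$$

*for which, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\big\|V^\star_{\omega_k}-V_{\omega_k}^{\pi_{\theta^{(k)}}}\big\|_\infty\le\varepsilon\qquad\text{for all }k=0,\dots,K.$$

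Theorem 4.3 of Li et al. leaves the accuracy implicit. Its exponents are computed with $\varepsilon$ and $\delta$ of order $1/S$ (their Corollary A.3). Its proof also asks for $\varepsilon\le\varepsilon_0/2=\Theta(S^{-2})$ and concludes with $\widetilde O(KS)$ iterations. Theorem 4.2 covers both readings.

| Accuracy | Li et al.: iterations, batch size | Theorem 4.2: iterations, batch size |
|---|---|---|
| $\Theta(S^{-1})$ | $O(KS)$, $\widetilde O(S^3)$ | $O(K+S)$, $\widetilde O(S^2)$ |
| $\Theta(S^{-2})$ | $\widetilde O(KS)$, $\widetilde O(S^3)$ | $O(K+S\log S)$, $\widetilde O(S^3)$ |

Our $\delta$ bounds the failure probability of the entire run. If it is required only per context, as in their argument, $K$ disappears from $B$. The step sizes are an input of the algorithm, and Remark A.3 treats the decaying schedule used in their analysis.

### 4.3 Proof Sketch

**Sketch proof of Theorem 4.1.** Subtracting the Bellman equations of $\pi$ and $\pi^\star$ gives $A^\pi=-\alpha\ell+O(\mathcal E^2)$. By (4), the mean update at state $s$ shrinks $\ell(s,\cdot)$ at a rate proportional to $d=d_\mu^\pi(s)$. At error level $R$, the useful part of $\bar X$ has order $dR$. The noise has order $\sqrt{d/B}$, because a sample touches state $s$ with probability $d$. A batch of size $\widetilde O(1/(mR^2))$ thus preserves the contraction at every state.

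**Sketch proof of Theorem 4.2.** Pinsker's inequality bounds the initial logit error by $O(S^{-1/2})$. The first stage reduces it to $O(\sqrt\varepsilon)$. Each change of context adds $O(S^{-2})$, which the next stage removes.

## 5. Discussion and Future Work

We derived the complexity of ROLLIN from a local contraction of the logit error. The proof also applies with $\beta=0$. Hence, when $\rho$ covers the state space, reusing the parameters already accounts for the polynomial bound. Rolling in should matter most when $\rho$ is concentrated, as in the experiments of Li et al., and neither analysis addresses that case.

Our constants, including the threshold on $S$, are exponential in $1/(\alpha(1-\gamma))$ through $p$. The original constants have the same kind of dependence through $\varepsilon_0$ and $\min\pi^\star$. It would be useful to identify curricula for which this dependence can be avoided.

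## Appendix A. Proofs of the Main Results

### A.1 Notation and Key Lemma

Fix a context and a parameter $\theta$, and write

$$\pi=\pi_\theta,\qquad \ell(s,a)=\log\frac{\pi(a|s)}{\pi^\star(a|s)},\qquad \mathrm{KL}(s)=\sum_a\pi(a|s)\ell(s,a),\qquad D=V^\star-V^\pi.$$

By (1), $\ell(s,\cdot)$ differs from $\theta(s,\cdot)-Q^\star(s,\cdot)/\alpha$ by a constant. Also, $\pi(\cdot|s)$ and $\pi^\star(\cdot|s)$ both sum to one. Hence

$$\mathcal E(\theta)=\max_s\operatorname{sp}\big(\ell(s,\cdot)\big),\qquad \min_a\ell(s,a)\le0\le\max_a\ell(s,a).\tag{5}$$

**Lemma A.1 (Linearization of the Advantage).** *If $\mathcal E(\theta)\le R$, then for all $s,a$,*

$$0\le\alpha\,\mathrm{KL}(s)\le D(s)\le\frac{\alpha R^2}{8(1-\gamma)},\qquad |A^\pi(s,a)+\alpha\ell(s,a)|\le\frac{\alpha R^2}{8(1-\gamma)}.$$

*Proof.* Subtracting $0=Q^\star-\alpha\log\pi^\star-V^\star$ from the definition of $A^\pi$ gives

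$$A^\pi(s,a)+\alpha\ell(s,a)=D(s)-\gamma(PD)(s,a).\tag{6}$$

Averaging over $a\sim\pi(\cdot|s)$ gives $\alpha\,\mathrm{KL}=D-\gamma P^\pi D$, where $P^\pi$ is the state transition matrix of $\pi$. Therefore

$$D=\alpha\sum_{h\ge0}(\gamma P^\pi)^h\,\mathrm{KL}.\tag{7}$$

By Hoeffding's lemma,

$$1=\mathbb E_{a\sim\pi(\cdot|s)}\,e^{-\ell(s,a)}\le e^{-\mathrm{KL}(s)+R^2/8}.$$

Thus $0\le\mathrm{KL}\le R^2/8$, and (7) gives the first claim. Both $D(s)$ and $\gamma(PD)(s,a)$ then lie in $[0,\alpha R^2/(8(1-\gamma))]$, so (6) gives the second. ∎

### A.2 Complexity of Learning One Context

**Lemma A.2 (One-Step Contraction).** *Suppose that $\mu\ge m$, $0<\eta\le(1-\gamma)/\alpha$ and $\mathcal E(\theta)\le R\le p(1-\gamma)$. With probability at least $1-2SA\exp(-cmBR^2)$, the update (3) satisfies*

$$\mathcal E(\theta^+)\le(1-\eta\alpha pm/2)\,R.$$

*Proof.* For a state $s$, write $d=d^\pi_\mu(s)\in[(1-\gamma)m,\,1]$.

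**Sampling error.** By (5), $|\ell|\le R\le1$, so (2) gives $\pi\ge p$ everywhere. Hence $0\le Z\le G$ and $|X(s,a)|\le G\,\mathbf 1\{s_0=s\}$. It follows that $X(s,a)$ has variance at most $G^2d$ and lies within $2G$ of its mean. Put $t=\alpha pRd/8$, which is at most $Gd$ because $G\ge\alpha$. Bernstein's inequality gives

$$\mathbb P\big(|\bar X(s,a)-\mathbb EX(s,a)|>t\big)\le2\exp\Big(-\frac{Bt^2}{4G^2d}\Big)\le2\exp(-cmBR^2).$$

By a union bound, with the stated probability none of these $SA$ events occurs. Assume this from now on.

**Contraction.** Since $R\le p(1-\gamma)$, Lemma A.1 gives $|A^\pi+\alpha\ell|\le\alpha pR/8$. Substituting into (4) and adding the sampling error,

$$\bar X(s,a)=\alpha d\,\big(-\pi(a|s)\ell(s,a)+\xi(s,a)\big),\qquad|\xi(s,a)|\le pR/4.$$

Let $\lambda=\eta\alpha d/(1-\gamma)\in[\eta\alpha m,\,1]$. Up to a constant independent of $a$, the new error $\theta^+(s,a)-Q^\star(s,a)/\alpha$ equals

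$$\big(1-\lambda\pi(a|s)\big)\,\ell(s,a)+\lambda\,\xi(s,a).$$

Each multiplier $1-\lambda\pi(a|s)$ lies in $[0,1-\lambda p]$. By the sign condition in (5), the first term therefore lies between $(1-\lambda p)\min_b\ell(s,b)$ and $(1-\lambda p)\max_b\ell(s,b)$. The span of the new error at $s$ is thus at most

$$(1-\lambda p)R+\lambda pR/2=(1-\lambda p/2)R\le(1-\eta\alpha pm/2)R.\qquad∎$$

*Proof of Theorem 4.1.* Let $R_t=\max\{R',(1-\eta\alpha pm/2)^tR\}$, so that $R_0=R$ and $R_T=R'$. Suppose the $t$-th iterate has error at most $R_t$. Conditionally on the past, Lemma A.2 shows that the next iterate has error at most $R_{t+1}$, except with probability $2SA\exp(-cmBR'^2)$. A union bound over the $T$ iterations proves the bound on $\mathcal E_\omega(\theta')$. Lemma A.1 then bounds the value gap. ∎

### A.3 Total Complexity of ROLLIN

*Proof of Theorem 4.2.* Define

$$R_{\rm init}=\frac1p\sqrt{\frac\alpha S},\qquad R_\varepsilon=\min\Big\{R_{\rm init},\sqrt{\frac{8(1-\gamma)\varepsilon}{\alpha}}\Big\},\qquad\sigma=\frac{2L_r\Delta}{\alpha(1-\gamma)}.$$

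Take $S$ large enough that $R_{\rm init}+\sigma\le p(1-\gamma)$. This is the only requirement on $S$.

**Initialization.** Consider $\theta_{\rm init}$ in context $\omega_0$. The inequality $D\ge\alpha\,\mathrm{KL}\ge0$ of Lemma A.1 holds for every parameter. With Assumption 3.2, it gives

$$\alpha\rho_{\min}\mathrm{KL}(s)\le\mathbb E_{s'\sim\rho}D(s')\le(\alpha\rho_{\min}/4)^2.$$

As $\rho_{\min}\le1/S$, we get $\mathrm{KL}(s)\le\alpha/(16S)$. Pinsker's inequality yields $|\pi-\pi^\star|\le pR_{\rm init}/4$ entrywise, so $|\pi/\pi^\star-1|\le R_{\rm init}/4$ by (2). Since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$, we have $|\ell|\le R_{\rm init}/2$, and so

$$\mathcal E_{\omega_0}(\theta_{\rm init})\le R_{\rm init}.\tag{8}$$

**Changing the context.** For a fixed policy the entropy terms do not depend on the context, so $\|Q^\pi_{\omega_k}-Q^\pi_{\omega_{k-1}}\|_\infty\le L_r\Delta/(1-\gamma)$. The same bound holds for $Q^\star=\max_\pi Q^\pi$. By the triangle inequality, every $\theta$ satisfies

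$$\mathcal E_{\omega_k}(\theta)\le\mathcal E_{\omega_{k-1}}(\theta)+\sigma.\tag{9}$$

**Induction.** Let all step sizes lie in $[\eta,(1-\gamma)/\alpha]$. Writing $N=\sum_kT_k$, choose positive integers

$$T_0\ge\frac{2\log(R_{\rm init}/R_\varepsilon)}{\eta\alpha pm},\qquad T_k\ge\frac{2\log(1+\sigma/R_\varepsilon)}{\eta\alpha pm}\quad(k\ge1),\qquad B\ge\frac{\log(2SAN/\delta)}{cmR_\varepsilon^2}.\tag{10}$$

By (8), Theorem 4.1 applies to stage $0$ with $(R,R')=(R_{\rm init},R_\varepsilon)$. If stage $k-1$ ends with error at most $R_\varepsilon$, then by (9) the theorem applies to stage $k$, conditionally on the past, with $(R,R')=(R_\varepsilon+\sigma,R_\varepsilon)$. The probability that some stage fails is at most $2SAN\exp(-cmBR_\varepsilon^2)\le\delta$. Otherwise every stage ends with value gap at most $\alpha R_\varepsilon^2/(8(1-\gamma))\le\varepsilon$ at all states. Up to this point, $\varepsilon>0$ and $\rho_{\min}>0$ were arbitrary.

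**Orders of growth.** Take $\eta=(1-\gamma)/\alpha$ and the smallest budgets allowed by (10). We have

$$1/m=O(S),\qquad R_\varepsilon^{-2}=O(S+1/\varepsilon),\qquad (R_{\rm init}/R_\varepsilon)^2=O\big(1+1/(S\varepsilon)\big).$$

For $\varepsilon=\Omega(S^{-2})$ we also have $\sigma/R_\varepsilon=O(1/S)$, so $T_k=O(1)$ for $k\ge1$. The bounds on $T_0$ and $B$ follow by substitution. ∎

**Remark A.3 (Decaying Step Sizes).** The analysis of Li et al. uses the steps $1/(t+t_0)$ within each stage, where $t_0$ is of order $(\delta\varepsilon_0)^{-1/2}=\Theta(S^{3/2})$ for $\delta=\Theta(1/S)$. For large $S$ and $t\le t_0$, these steps lie in $[\eta,(1-\gamma)/\alpha]$ with $\eta=1/(2t_0)$. Take $\varepsilon=\alpha R_{\rm init}^2/(8(1-\gamma))=\Theta(1/S)$, so that $R_\varepsilon=R_{\rm init}$. Then (10) holds with $T_0=1$ and

$$T_k=O\Big(\frac{\sigma}{\eta mR_{\rm init}}\Big)=O\big(S^{-2}\cdot S^{3/2}\cdot S\cdot S^{1/2}\big)=O(S),$$

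which is below $t_0$ for large $S$. This schedule therefore also reaches accuracy $O(1/S)$ in $O(KS)$ iterations, with batch size $\widetilde O(S^2)$.

## Appendix B. Supporting Inequalities

We use the following textbook facts (Boucheron et al., 2013).

**Hoeffding's lemma.** If $Y$ takes values in an interval of length $R$, then $\mathbb Ee^Y\le e^{\mathbb EY+R^2/8}$.

**Bernstein's inequality.** Let $\bar Y$ be the average of $B$ independent copies of $Y$, where $\operatorname{Var}Y\le v$ and $|Y-\mathbb EY|\le b$. For $t>0$,

$$\mathbb P\big(|\bar Y-\mathbb EY|>t\big)\le2\exp\Big(-\frac{Bt^2}{2v+2bt/3}\Big).$$

**Pinsker's inequality.** Probability vectors $u,v$ satisfy $\max_a|u(a)-v(a)|\le\sqrt{D_{\rm KL}(u\|v)/2}$.
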